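# The Optimal Ratio under Bounded Curvature and Submodularity Ratio, with or without Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider selecting $k$ out of $n$ items to maximize a monotone utility with submodularity ratio $\gamma$ and curvature $\alpha$. The greedy algorithm achieves the ratio $(1-e^{-\alpha\gamma})/\alpha$. We show that the best ratio achievable with polynomially many value oracle queries is, up to an arbitrarily small $\epsilon$,
$$\rho(\alpha,\gamma)=(1-\alpha)\gamma+\alpha(1-e^{-\gamma}).$$
This exceeds the greedy ratio whenever $0<\alpha<1$. The result also holds in the adaptive setting, where items have random, possibly correlated states and selections are irrevocable. There we give a policy $\pi^a$ with $f_{avg}(\pi^a)\ge(1-k^{-1/2})\,\rho(\alpha,\gamma)\,f_{avg}(\pi^o)$, where $\pi^o$ is an optimal policy. A variant loses a further factor $1-\epsilon$ and makes $O(n\epsilon^{-2})$ queries in expectation. In particular, the optimal ratio for adaptive submodular functions of curvature $\alpha$ is $1-\alpha/e$. Conversely, the ratio $\rho(\alpha,\gamma)+\epsilon$ requires $2^{\Omega(n)}$ queries, even without adaptivity.

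## 1 Introduction

Objectives in experimental design and feature selection are often monotone but not submodular. Two parameters are commonly used to describe them. The *submodularity ratio* $\gamma$ [7] limits how much a group of items can exceed the sum of its marginal values. The *curvature* $\alpha$ [2, 6] limits how much a marginal value can shrink. Bian, Buhmann, Krause and Tschiatschek [2] prove that, under a cardinality constraint, the greedy algorithm achieves $(1-e^{-\alpha\gamma})/\alpha$. They also show that this analysis of greedy is tight.

The best ratio over all efficient algorithms is known on three edges of the parameter square:

- $1-\alpha/e$ when $\gamma=1$ [13];
- $1-e^{-\gamma}$ when $\alpha=1$ [11];
- $\gamma$ when $\alpha=0$, by the supermodular instances of [1].

In the interior, these results leave a gap between $(1-e^{-\alpha\gamma})/\alpha$ and $\min\{\gamma,1-\alpha/e\}$. To our knowledge this gap has remained open. In the adaptive setting of [10], the optimal dependence on curvature has been unknown even for $\gamma=1$.

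The two questions share an obstacle. The algorithms of [13] round a fractional solution or exchange items. The analysis of both operations relies on submodularity, and neither is available to a policy whose selections are irrevocable.

Tang and Yuan [14] show that a *distorted objective* needs neither operation. They maximize an adaptive submodular revenue minus a non-negative modular cost, giving the revenue a weight that grows over time. Their policies use only current conditional marginals, and they match the optimal policy's modular term with coefficient one. We apply this idea to curvature by splitting the utility into a monotone part and a modular *reward*.

The change of sign creates a difficulty. The analysis counts an item's modular term each time the item is drawn. Counting a cost twice is harmless, but a reward counted twice is never collected. We show that all such rewards can be repaid, in expectation, by holding back about $\sqrt k/2$ selections until the end.

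We obtain four results. Write $\rho=\rho(\alpha,\gamma)$.

1. An adaptive policy achieves $(1-k^{-1/2})\rho$ with $O(nk)$ queries. Together with exhaustive search for constant $k$, this gives $\rho-\epsilon$ for every $k$ (Section 4).
2. A sampled version achieves $(1-\epsilon)(1-k^{-1/2})\rho$ with $O(n\epsilon^{-2})$ expected queries (Section 5).
3. For ordinary set functions, a deterministic algorithm achieves $\rho-\epsilon$ for every $k$ (Section 6).
4. No algorithm with subexponentially many queries achieves $\rho+\epsilon$ (Section 7).

The greedy ratio equals $\int_0^\gamma e^{-\alpha z}dz$, which is strictly convex in $\alpha$, and $\rho$ is its chord. The improvement is therefore strict for $0<\alpha<1$. For example, at $(\alpha,\gamma)=(0.5,0.8)$ the earlier bounds are $0.659$ and $0.8$, and the optimal ratio is $0.675\ldots$

## 2 Related Work

Conforti and Cornuéjols [6] introduce curvature and analyze greedy for submodular functions. Das and Kempe [7] introduce the submodularity ratio, and [2] combines the two parameters. Recent work studies greedy for curvature beyond positive functions [5] and for weakly submodular functions over matroids [15]. Golovin and Krause [10] introduce adaptive submodularity. Fujii and Sakaue [9] define the adaptive submodularity ratio and prove the ratio $1-e^{-\gamma}$ for the adaptive greedy policy.

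Several of our ingredients come from earlier work. Splitting off a modular function to exploit curvature is due to Sviridenko, Vondrák and Ward [13]. The distorted objective is due to Feldman [8]. Harshaw et al. [11] give its discrete form for weakly submodular revenue and non-negative costs, and [14] makes it adaptive. The first phase of our policy is the random distorted greedy policy of [14], which builds on [3], run with rewards in place of costs. Our sampling rule is a variant of one in [4]. Our hard instances use the hidden-set method of [12]. They mix a function modeled on the construction of [11] with a supermodular function of the kind used in [1]. The new steps are the repayment argument, the potential function of Section 6, and a mixture that controls $\alpha$ and $\gamma$ simultaneously.

## 3 Preliminaries

We write $z^+=\max\{z,0\}$. Throughout, $\alpha\in[0,1]$, $\gamma\in(0,1]$ and $1\le k\le n$.

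### 3.1 Items and States

Let $E$ be a set of $n$ items and $\mathcal S$ a finite set of states. A random *realization* $\Phi:E\to\mathcal S$ is drawn from a known prior, and selecting an item $u$ reveals $\Phi(u)$. A *partial realization* $\psi$ records the states of a set $\mathrm{dom}(\psi)$ of items. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered.

A *policy* $\pi$ selects items one at a time, using its observations and private coins. Let $E(\pi,\Phi)$ be the set it selects, and let $\Omega$ be the class of policies that always select at most $k$ items.

For fixed coins, the event that a policy reaches the observation $\psi$ is either empty or equal to $\{\Phi\sim\psi\}$. Hence, given the whole history of a policy, the law of $\Phi$ is the prior conditioned on the current observation. We use this fact without further mention.

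### 3.2 Submodularity Ratio and Curvature

The utility of a set $S$ under a realization $\phi$ is $f(S,\phi)$, with $f(\emptyset,\phi)=0$. We abbreviate $f(S,\Phi)$ to $f(S)$. A query returns a conditional marginal
$$f(u\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup\{u\})-f(\mathrm{dom}(\psi))\;\big|\;\Phi\sim\psi\big].$$
We assume that $f$ is *monotone*, meaning that $f(u\mid\psi)\ge0$ for all $u$ and $\psi$.

**Definition 1 (Submodularity ratio [7, 9]).** The submodularity ratio of $f$ is at least $\gamma$ if, for all $\psi$ and $\pi\in\Omega$, with $S=\mathrm{dom}(\psi)$,
$$\mathbb E\Big[\sum_{u\in E(\pi,\Phi)}f(u\mid\psi)\;\Big|\;\Phi\sim\psi\Big]\ge\gamma\,\mathbb E\big[f(S\cup E(\pi,\Phi))-f(S)\;\big|\;\Phi\sim\psi\big].$$

**Definition 2 (Curvature).** The curvature of $f$ is at most $\alpha$ if $f(u\mid\psi')\ge(1-\alpha)f(u\mid\psi)$ whenever $\psi\subseteq\psi'$ and $u\notin\mathrm{dom}(\psi')$.

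An adaptive submodular function satisfies Definition 1 with $\gamma=1$, because an item $u$ selected after $\psi$ has conditional marginal at most $f(u\mid\psi)$. If there is only one realization, then $f$ is an ordinary set function, and the conditions of [2] imply both definitions. We call this the *non-adaptive* case.

### 3.3 Problem Formulation

Given $\alpha$, $\gamma$ and a monotone $f$ that satisfies Definitions 1 and 2, we wish to maximize $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi))]$ over $\pi\in\Omega$. Fix a deterministic optimal policy $\pi^o$, and put $O=E(\pi^o,\Phi)$ and $\mathrm{OPT}=f_{avg}(\pi^o)$.

Define the *reward* $\ell$ and the *remainder* $g$ by
$$\ell_u=(1-\alpha)f(u\mid\emptyset),\qquad \ell(S)=\sum_{u\in S}\ell_u,\qquad g(S)=f(S)-\ell(S).$$
Let $\Lambda=\mathbb E[\ell(O)]$. For $u\notin\mathrm{dom}(\psi)$, Definition 2 gives $g(u\mid\psi)=f(u\mid\psi)-\ell_u\ge0$. For $u\in\mathrm{dom}(\psi)$ we have $g(u\mid\psi)=0$. Thus $g$ is monotone, and no selection decreases its expected value. In particular, $\mathbb E[g(S)]\ge0$ for the set $S$ selected by any policy.

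## 4 Adaptive $f$: Distorted Greedy Policy with a Reserve

### 4.1 Design of $\pi^a$

The policy holds back $d=\lceil\sqrt k/2\rceil$ selections and runs for $t=k-d$ iterations. Note that $d\le\sqrt k$. Define weights and scores by
$$w_i=\Big(1-\frac\gamma k\Big)^{t-i},\qquad H_i(\psi,u)=w_{i+1}\,g(u\mid\psi)+\ell_u .$$
All scores are non-negative. An item that has already been selected remains a candidate, with score $\ell_u$. If it is drawn again, nothing is selected in that iteration. Ties are always broken by a fixed order on $E$.

> **Algorithm 1: Distorted Greedy Policy with a Reserve, $\pi^a$**
>
> 1. Set $S_0=\emptyset$ and $\Psi_0=\emptyset$.
> 2. For $i=0,\dots,t-1$:
>    - Let $M_i$ consist of the $k$ items of $E$ with the largest $H_i(\Psi_i,\cdot)$.
>    - Draw $u_i$ uniformly from $M_i$.
>    - If $u_i\notin S_i$, select it and observe its state.
>    - Let $S_{i+1}=S_i\cup\{u_i\}$, and let $\Psi_{i+1}$ be the current observation.
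> 3. Select the $k-|S_t|$ unselected items of largest reward. Call the final set $S$.

### 4.2 Performance Analysis

We analyze a slightly more general drawing rule, which Section 5 will also use. The rule may return a blank $\bot$, which selects nothing and has zero score and zero reward. For $\eta\in[0,1]$, call the rule *$\eta$-accurate* if, given any history before iteration $i$,

- **(D1)** each item is drawn with probability at most $1/k$, and
- **(D2)** the expected score of $u_i$ is at least $\frac\eta k\sum_{u\in M_i}H_i(\Psi_i,u)$.

The rule of Algorithm 1 is $1$-accurate. The distorted objective is
$$G_i=w_i\,g(S_i)+\sum_{h<i}\ell_{u_h},$$
where repeated draws are counted with multiplicity. Three lemmas lead to the theorem. The first contains all that we need from Definition 1.

**Lemma 4.1.** We have $\Lambda\ge(1-\alpha)\gamma\,\mathrm{OPT}$. Moreover, if a policy selects the set $T$ and ends with the observation $\Psi$, then
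$$\mathbb E\Big[\sum_{u\in O}g(u\mid\Psi)\Big]\ge\gamma\big(\mathrm{OPT}-\mathbb E[g(T)]\big)-\Lambda .$$

*Proof.* The first claim is Definition 1 for $\psi=\emptyset$ and $\pi=\pi^o$, multiplied by $1-\alpha$.

For the second, apply Definition 1 to $\pi^o$ and each value of $\Psi$, and take the expectation. Substituting $f=g+\ell$ gives
$$\mathbb E\Big[\sum_{u\in O}g(u\mid\Psi)+\ell(O\setminus T)\Big]\ge\gamma\,\mathbb E\big[g(T\cup O)-g(T)+\ell(O\setminus T)\big].$$
The set $T\cup O$ is selected by running $\pi^o$ and then running the given policy from its start. Since $g$ is monotone, $\mathbb E[g(T\cup O)]\ge\mathbb E[g(O)]=\mathrm{OPT}-\Lambda$. Also $\mathbb E[\ell(O\setminus T)]\le\Lambda$. Therefore
$$\mathbb E\Big[\sum_{u\in O}g(u\mid\Psi)\Big]\ge\gamma\big(\mathrm{OPT}-\Lambda-\mathbb E[g(T)]\big)-(1-\gamma)\Lambda,$$
which is the claim. $\Box$

**Lemma 4.2.** Under an $\eta$-accurate rule, every iteration satisfies
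$$\mathbb E[G_{i+1}-G_i]\ge\frac{\eta\gamma}{k}\,(1-\alpha+\alpha w_{i+1})\,\mathrm{OPT}.$$

*Proof.* Whether or not $u_i$ is new, $\mathbb E[g(S_{i+1})-g(S_i)]=\mathbb E[g(u_i\mid\Psi_i)]$. Since $w_{i+1}-w_i=\frac\gamma kw_{i+1}$,
$$\mathbb E[G_{i+1}-G_i]=\mathbb E[H_i(\Psi_i,u_i)]+\frac\gamma k\,w_{i+1}\,\mathbb E[g(S_i)].$$
Scores are non-negative and $|O|\le k$, so the total score of $M_i$ is always at least that of $O$. Hence
$$
\begin{aligned}
\mathbb E[G_{i+1}-G_i]&\ge\frac\eta k\Big(\mathbb E\Big[\sum_{u\in O}H_i(\Psi_i,u)\Big]+\gamma w_{i+1}\mathbb E[g(S_i)]\Big)\\
&\ge\frac\eta k\big(\gamma w_{i+1}\mathrm{OPT}+(1-w_{i+1})\Lambda\big)\\
&\ge\frac{\eta\gamma}k\big(w_{i+1}+(1-w_{i+1})(1-\alpha)\big)\mathrm{OPT}.
\end{aligned}
$$
The first inequality uses (D2) and $\mathbb E[g(S_i)]\ge0$. The second uses Lemma 4.1 with $T=S_i$. The third uses the bound on $\Lambda$ and $w_{i+1}\le1$. $\Box$

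The next lemma shows that Step 3 repays the rewards of repeated draws.

**Lemma 4.3.** Under (D1), $\;\mathbb E[\ell(S)]\ge\mathbb E\big[\sum_{i<t}\ell_{u_i}\big]$.

*Proof.* Sort the items in the order used by Step 3, so that $\ell_{(1)}\ge\dots\ge\ell_{(n)}$, and put $\ell_{(n+1)}=0$. Let $P_j$ be the set of the first $j$ items, and let $N_j$ be the number of iterations with $u_i\in P_j$. We have
$$\ell_u=\sum_{j=1}^n(\ell_{(j)}-\ell_{(j+1)})\,\mathbf 1[u\in P_j],$$
with non-negative coefficients. It therefore suffices to prove $\mathbb E|S\cap P_j|\ge\mathbb E[N_j]$ for each $j$.

Step 2 selects at most $t-N_j$ items outside $P_j$. If $P_j\not\subseteq S$, then Step 3 selects no item outside $P_j$, and so $|S\cap P_j|\ge k-(t-N_j)=N_j+d$. In all cases,
$$|S\cap P_j|\ge\min\{j,\,N_j+d\}=N_j+d-(N_j+d-j)^+.\tag{4.1}$$

Put $\beta=j/k$. Let $p_i$ be the conditional probability that $u_i\in P_j$, given the history before iteration $i$. By (D1), $p_i\le\beta$. The variable $Y=N_j-\sum_{i<t}p_i$ is a sum of martingale differences, so
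$$\mathbb E[Y]=0,\qquad \mathbb E[Y^2]=\sum_{i<t}\mathbb E[p_i(1-p_i)]\le\beta k\le4\beta d^2 .$$
Furthermore,
$$N_j+d-j\le Y+\beta t+d-\beta k=Y+(1-\beta)d .$$
For all real $z$ and all $c>0$ we have $z^+\le(z+c)^2/(4c)$. Taking $z=Y+(1-\beta)d$ and $c=(1+\beta)d$ gives
$$\mathbb E\big[(N_j+d-j)^+\big]\le\frac{\mathbb E[(Y+2d)^2]}{4(1+\beta)d}\le\frac{4\beta d^2+4d^2}{4(1+\beta)d}=d .$$
Taking expectations in (4.1) completes the proof. $\Box$

**Theorem 4.1.** With any $\eta$-accurate rule, the policy selects $k$ items and has expected utility at least $\eta(1-d/k)\,\rho\,\mathrm{OPT}$. In particular, $\pi^a$ makes $O(nk)$ queries and satisfies
$$f_{avg}(\pi^a)\ge\big(1-k^{-1/2}\big)\,\rho(\alpha,\gamma)\,f_{avg}(\pi^o).$$

*Proof.* Monotonicity of $g$ gives $\mathbb E[g(S)]\ge\mathbb E[g(S_t)]$. With Lemma 4.3 and $w_t=1$, this yields $\mathbb E[f(S)]\ge\mathbb E[G_t]$. Since $G_0=0$, summing Lemma 4.2 gives
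$$\mathbb E[f(S)]\ge\eta\Big((1-\alpha)\frac{\gamma t}k+\alpha\Big(1-\Big(1-\frac\gamma k\Big)^{t}\Big)\Big)\mathrm{OPT}.$$
Finally, $1-(1-\gamma/k)^t\ge1-e^{-\gamma t/k}\ge\frac tk(1-e^{-\gamma})$, where the last step uses concavity. The rewards take $n$ queries, and each iteration takes at most $n$ more. $\Box$

**Corollary 4.1.** Suppose that the probabilities $\Pr[\Phi(u)=\sigma\mid\Phi\sim\psi]$ can also be queried. For every fixed $\epsilon>0$ and every $k$, a policy with ratio $\rho-\epsilon$ can be run in time polynomial in $n$ and $|\mathcal S|$.

*Proof.* If $k\ge\epsilon^{-2}$, use $\pi^a$. Otherwise there are at most $(n|\mathcal S|+1)^k$ partial realizations with at most $k$ items, and backward induction over them finds an optimal policy. $\Box$

## 5 Adaptive $f$: Linear-time Policy with a Reserve

### 5.1 Design of $\pi^s$

Fix $\epsilon\in(0,1)$ and let $s=\lceil1/(4\epsilon^2)\rceil$. If $s>k$, then $\pi^s$ is $\pi^a$, which already makes $O(ns)$ queries. Otherwise we change only the drawing rule, so that $M_i$ need not be computed.

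> **Algorithm 2: Drawing rule of $\pi^s$ in iteration $i$**
>
> 1. Form $R_i$ by including each item of $E$ independently with probability $s/k$.
> 2. Choose $J$ uniformly from $\{1,\dots,s\}$.
> 3. If $|R_i|\ge J$, let $u_i$ be the item of $R_i$ with the $J$-th largest score. Otherwise let $u_i=\bot$.

### 5.2 Performance Analysis

**Lemma 5.1.** Algorithm 2 is $(1-\epsilon)$-accurate.

*Proof.* Fix the history, and list the items as $v_1,\dots,v_n$ in order of non-increasing score. The item $v_h$ is drawn exactly when it is sampled and $J$ equals its rank in the sample. This has probability
$$q_h=\frac sk\cdot\frac1s\cdot\Pr\big[\,|R_i\cap\{v_1,\dots,v_{h-1}\}|<s\,\big].$$
Hence $1/k\ge q_1\ge q_2\ge\cdots$, which proves (D1).

The variable $B=|R_i\cap M_i|$ is binomial, with mean $s$ and variance at most $s$. Therefore
$$\sum_{h\le k}q_h=\frac{\mathbb E[\min\{B,s\}]}s=1-\frac{\mathbb E|B-s|}{2s}\ge1-\frac1{2\sqrt s}\ge1-\epsilon .$$
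The probabilities $q_h$ and the scores are both non-negative and non-increasing in $h$. By Chebyshev's sum inequality, the expected score is at least
$$\sum_{h\le k}q_hH_i(\Psi_i,v_h)\ge\frac1k\Big(\sum_{h\le k}q_h\Big)\sum_{h\le k}H_i(\Psi_i,v_h).$$
This proves (D2). $\Box$

**Theorem 5.1.** The policy $\pi^s$ makes $O(n\epsilon^{-2})$ queries in expectation and satisfies
$$f_{avg}(\pi^s)\ge(1-\epsilon)\big(1-k^{-1/2}\big)\,\rho(\alpha,\gamma)\,f_{avg}(\pi^o).$$

*Proof.* The ratio follows from Theorem 4.1 and Lemma 5.1. The rewards take $n$ queries, and each of the $t<k$ iterations takes at most $ns/k$ queries in expectation. $\Box$

## 6 Non-adaptive $f$: Deterministic Distorted Greedy

### 6.1 Design of the Algorithm

For a set function we can compare several runs, which makes both the randomness and the reserve unnecessary. The appropriate weight in each step turns out to depend on how many optimal items have been selected so far. This number is unknown, so we enumerate the weights. Fix an integer $N\ge1$. A *schedule* is a non-decreasing sequence of $k$ numbers from $\{0,1/N,\dots,1\}$.

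> **Algorithm 3: Deterministic Distorted Greedy**
>
> 1. For each schedule, start from $S=\emptyset$. For each entry $w$ of the schedule in turn, add to $S$ an item $u\notin S$ that maximizes $w\,g(u\mid S)+\ell_u$.
> 2. Return the best of the resulting sets.

### 6.2 Performance Analysis

By monotonicity we may assume $|O|=k$. Put $g^*=\mathrm{OPT}-\Lambda/\gamma$ and $D(S)=g^*-g(S)$, so that $D(S)\le\mathrm{OPT}$. Lemma 4.1 and the monotonicity of $g$ give
$$\sum_{u\in O\setminus S}g(u\mid S)\ge\gamma D(S)^+.\tag{6.1}$$
For $|S|<k$, let $r=k-|S|$ and $m=|O\setminus S|$, and note that $m\ge r$. Define
$$x(S)=\frac rm,\qquad\omega(S)=e^{-\gamma(r-1)/m}.$$
For $|S|=k$, let $x(S)=0$. Our potential is
$$P(S)=g^*-e^{-\gamma x(S)}D(S)+\ell(S)+x(S)\,\ell(O\setminus S).$$

**Lemma 6.1.** Let $|S|<k$ and $w=\lfloor N\omega(S)\rfloor/N$. Let $u\notin S$ maximize $w\,g(u\mid S)+\ell_u$, and put $S'=S\cup\{u\}$. Then
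$$P(S')-P(S)\ge-\big(x(S)-x(S')\big)\frac{\mathrm{OPT}}N .$$
If $|S'|<k$, then also $\omega(S')\ge\omega(S)$.

*Proof.* Write $\omega=\omega(S)$, $D=D(S)$ and $\bar\ell=\ell(O\setminus S)/m$. Let $\lambda=(m-r)/(m-1)$ if $u\in O$ and $r>1$, and let $\lambda=1$ otherwise. Then $\lambda\in[0,1]$.

We claim that $x(S')=x(S)-\lambda/m$, and that the last two terms of $P$ together increase by $\lambda(\ell_u-\bar\ell)$. Both statements are immediate if $u\notin O$ or $r=1$. In the remaining case,
$$x(S')=\frac{r-1}{m-1}=1-\lambda=\frac{r-\lambda}m,$$
and the increase is $\ell_u+x(S')(m\bar\ell-\ell_u)-r\bar\ell=\lambda(\ell_u-\bar\ell)$.

Put $W=e^{-\gamma x(S)}$ and $W'=e^{-\gamma x(S')}$. Then $W'=\omega e^{-\gamma(1-\lambda)/m}$ and $W=W'e^{-\gamma\lambda/m}$. Using $e^{-z}\ge1-z$, we obtain
$$\lambda\omega\le W'\le\omega,\qquad0\le W'-W\le\lambda\omega\gamma/m .$$
Consequently,
$$
\begin{aligned}
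P(S')-P(S)&=W'g(u\mid S)-(W'-W)D+\lambda(\ell_u-\bar\ell)\\
&\ge\lambda\Big(w\,g(u\mid S)+\ell_u-\bar\ell-\frac{\omega\gamma D^+}m\Big)\\
&\ge\frac\lambda m\,(w-\omega)\,\gamma D^+\;\ge\;-\frac\lambda m\cdot\frac{\mathrm{OPT}}N .
\end{aligned}
$$
The second inequality compares the score of $u$ with the average score in $O\setminus S$ and applies (6.1).

For the last statement, note that $|O\setminus S'|\ge m-1$, and that $(r-2)/(m-1)\le(r-1)/m$ for $2\le r\le m$. $\Box$

**Theorem 6.1.** Algorithm 3 makes $O\big(nk\binom{k+N}N\big)$ queries and returns a set of value at least $(\rho-1/N)\,\mathrm{OPT}$.

*Proof.* There are $\binom{k+N}{N}$ schedules, which gives the query bound. Starting from $\emptyset$, apply Lemma 6.1 $k$ times. The weights used are non-decreasing, so Algorithm 3 performs this run. Along the run, $x$ falls from $1$ to $0$. The final set $S$ therefore satisfies $f(S)=P(S)\ge P(\emptyset)-\mathrm{OPT}/N$. Finally,
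$$P(\emptyset)=(1-e^{-\gamma})\,\mathrm{OPT}+\Big(1-\frac{1-e^{-\gamma}}\gamma\Big)\Lambda\ge\rho\,\mathrm{OPT},$$
because the coefficient of $\Lambda$ is non-negative and $\Lambda\ge(1-\alpha)\gamma\,\mathrm{OPT}$. $\Box$

Using Algorithm 3 for $k<\epsilon^{-2}$ and $\pi^s$ otherwise gives the ratio $\rho-O(\epsilon)$ for set functions, with $O_\epsilon(n)$ expected queries for every $k$. For set functions, $\alpha$ and $\gamma$ also need not be known. Since $\rho$ is $1$-Lipschitz in each parameter, we can try all values on an $\epsilon$-grid and keep the best output.

## 7 Non-adaptive $f$: A Matching Hardness Result

### 7.1 Design of the Instances

Fix $\epsilon\in(0,1)$ and let $n$ be large. Put
$$k=\lfloor\epsilon\gamma n/66\rfloor,\qquad b=\lceil\epsilon k/4\rceil,\qquad q=1-\gamma/k .$$
On the non-negative integers, define
$$\varphi(z)=\begin{cases}q^z,&z\le k,\\ q^k\big(1-\gamma(z-k)/k\big)^+,&z\ge k,\end{cases}\qquad\delta(z)=\varphi(z)-\varphi(z+1).$$
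Then $\delta(z)=\min\{\frac\gamma kq^{\min\{z,k\}},\varphi(z)\}$. Hence $\varphi$ and $\delta$ are non-increasing, and
$$\frac\gamma k\,\varphi(z)\le\delta(z)\le\frac\gamma k .\tag{7.1}$$

For a hidden set $Z\subseteq E$ with $|Z|\le k$, let $y(S)=(|S\cap Z|-b)^+$ and $z(S)=|S|-y(S)$. Define
$$f_0(S)=\frac{|S|-(1-\gamma)\min\{z(S),k\}}k,\qquad f_1(S)=1-\varphi(z(S))\Big(1-\frac{y(S)}k\Big).$$
The instance is $f_Z=(1-\alpha)f_0+\alpha f_1$. Note that $f_Z(\emptyset)=0$.

### 7.2 Analysis

**Lemma 7.1.** The function $f_Z$ is monotone, and for all $A\subseteq B$ and $u\notin B$,
$$(1-\alpha)\,f_Z(u\mid A)\le f_Z(u\mid B)\le\frac1\gamma\,f_Z(u\mid A).$$
In particular, its curvature is at most $\alpha$ and its submodularity ratio is at least $\gamma$.

*Proof.* Call $u\notin S$ *active at $S$* if $u\in Z$ and $|S\cap Z|\ge b$. Adding an active item increases $y$ by one and leaves $z$ unchanged. Adding any other item increases $z$ by one and leaves $y$ unchanged. With $y=y(S)$ and $z=z(S)$, the marginals are:

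| | $f_0(u\mid S)$ | $f_1(u\mid S)$ |
|---|---|---|
| $u$ active | $1/k$ | $\varphi(z)/k$ |
| $u$ inactive | $\gamma/k$ if $z<k$, and $1/k$ otherwise | $\delta(z)(1-y/k)$ |

An item that is active at $A$ is also active at $B$. The table and (7.1) therefore give
$$0\le f_1(u\mid A)\le f_0(u\mid A)\le f_0(u\mid B)\le f_0(u\mid A)/\gamma .\tag{7.2}$$
This proves monotonicity. It also gives the left inequality of the lemma:
$$f_Z(u\mid B)\ge(1-\alpha)f_0(u\mid B)\ge(1-\alpha)f_0(u\mid A)\ge(1-\alpha)f_Z(u\mid A).$$

For the right inequality, by (7.2) it suffices to show that $f_1(u\mid A)\ge\gamma f_1(u\mid B)$. If $u$ has the same status at $A$ and $B$, this holds because both entries of the last column are non-increasing in $y$ and $z$. Otherwise $u\in Z$ and $|A\cap Z|<b$, so $y(A)=0$. Then (7.1) gives
$$f_1(u\mid A)=\delta(z(A))\ge\frac\gamma k\,\varphi(z(B))=\gamma f_1(u\mid B).$$

Finally, adding the items of any set $T$ to $A$ one at a time shows that $\sum_{u\in T\setminus A}f_Z(u\mid A)\ge\gamma\,(f_Z(A\cup T)-f_Z(A))$. $\Box$

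**Lemma 7.2.** Let $Z$ be a uniformly random $k$-subset of $E$. For every fixed $S\subseteq E$, we have $\Pr[f_Z(S)\ne f_\emptyset(S)]\le2^{-b}$.

*Proof.* Suppose first that $|S|\ge3k/\gamma$. For every hidden set, including the empty one, $z(S)\ge|S|-k\ge k+k/\gamma$. Hence $\varphi(z(S))=0$ and $\min\{z(S),k\}=k$, and the value of $S$ does not depend on the hidden set.

If $|S|<3k/\gamma$, then $|S|/n\le\epsilon/22$. The two values agree unless $|S\cap Z|>b$, and
$$\Pr[\,|S\cap Z|\ge b\,]\le\binom kb\Big(\frac{|S|}n\Big)^b\le\Big(\frac{4e}\epsilon\cdot\frac\epsilon{22}\Big)^b\le2^{-b}.\qquad\Box$$

**Theorem 7.1.** Fix $\alpha\in[0,1]$, $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. Suppose that a possibly randomized algorithm achieves the expected ratio $\rho(\alpha,\gamma)+\epsilon$ on all monotone set functions with curvature at most $\alpha$ and submodularity ratio at least $\gamma$. Then it makes $2^{\Omega(\epsilon^2\gamma n)}$ value queries in the worst case, even if it may query sets of any size.

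*Proof.* We may assume $\rho+\epsilon\le1$. Suppose that the algorithm makes at most $Q$ queries. Fix its coins and run it on $f_\emptyset$. This determines its queries and its output, independently of $Z$.

By Lemma 7.2, except with probability $(Q+1)2^{-b}$, the functions $f_Z$ and $f_\emptyset$ agree on all these sets. In that event the run on $f_Z$ is identical. Its output has at most $k$ items, and so has value at most
$$(1-\alpha)\gamma+\alpha(1-q^k)=\rho+o(1).$$
In any event the output has value at most $1$, since every marginal is at most $1/k$.

On the other hand, $f_0(Z)$ and $f_1(Z)$ are both at least $1-b/k$, so the optimum is at least $1-b/k$. Averaging over $Z$ and the coins gives
$$(\rho+\epsilon)\Big(1-\frac bk\Big)\le\rho+o(1)+(Q+1)2^{-b}.$$
The left side is at least $\rho+3\epsilon/4-o(1)$. Thus $Q+1\ge\frac\epsilon2\,2^b$ for large $n$, and $b=\Omega(\epsilon^2\gamma n)$. $\Box$

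A set function is an adaptive instance with a single realization, so Theorem 7.1 applies to policies as well.

## 8 Conclusion

We have shown that $(1-\alpha)\gamma+\alpha(1-e^{-\gamma})$ is the approximation threshold for monotone maximization under a cardinality constraint with curvature $\alpha$ and submodularity ratio $\gamma$, with or without adaptivity. For constant budgets, our adaptive result uses the prior's conditional probabilities and exhaustive search. It remains open whether a policy that sees only current marginals can avoid the $O(k^{-1/2})$ loss.

## References

[1] W. Bai and J. Bilmes. Greed is still good: Maximizing monotone submodular+supermodular (BP) functions. *ICML*, 2018.

[2] A. A. Bian, J. M. Buhmann, A. Krause and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[3] N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. *SODA*, 2014.

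[4] N. Buchbinder, M. Feldman and R. Schwartz. Comparing apples and oranges: Query trade-off in submodular maximization. *Mathematics of Operations Research*, 2017.

[5] Y. Chen and A. Kuhnle. Curvature beyond positivity: Greedy guarantees for arbitrary submodular functions. arXiv:2605.07902, 2026.

[6] M. Conforti and G. Cornuéjols. Submodular set functions, matroids and the greedy algorithm: Tight worst-case bounds and some generalizations of the Rado–Edmonds theorem. *Discrete Applied Mathematics*, 1984.

[7] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[8] M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.

[9] K. Fujii and S. Sakaue. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. *ICML*, 2019.

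[10] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 2011.

[11] C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

[12] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

[13] M. Sviridenko, J. Vondrák and J. Ward. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 2017.

[14] S. Tang and J. Yuan. Adaptive regularized submodular maximization. arXiv:2103.00384, 2021.

[15] J. Ward and M. Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.
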